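\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm d}

\title{Likelihood-Free Schr\"odinger--F\"ollmer Sampling of Concentrated Posteriors: Polylogarithmic Cost and the Sharp Sample Size per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the likelihood-free Schr\"odinger--F\"ollmer sampler escapes the weight degeneracy of importance sampling.
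When a posterior has width $\eps$ in $k$ directions, resampling from the prior needs order $\eps^{-k}$ simulator calls.
We prove that the sampler, run with fresh simulations on a geometric time grid, has vanishing total variation error with $O(\log^3(1/\eps))$ calls.
This holds in every fixed dimension, for every piecewise analytic forward map and almost every true parameter, without convexity, identifiability or mixing assumptions.
We also find the sharp sample size on these grids.
With $\log^\gamma(1/\eps)$ simulations per step, the sampler converges for all such models if $\gamma>1/\log4=0.7213\ldots$, and its error tends to one for a linear Gaussian model if $\gamma<1/\log4$.
For scalar summaries and isotropic models, the critical exponent is $1/2$.
\end{abstract}

\section{Introduction}

Bayesian computation becomes harder as the data become more informative.
Suppose that a simulator maps a parameter $x\in\R^d$ to a random summary $S$, and that $y$ is the observed summary. With prior $\pi_0$, the target is
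\begin{equation}\label{eq:target}
 \pi_\eps(\mathrm dx)\propto L(x)\pi_0(\mathrm dx),\qquad
 L(x)=\E[\psi\mid x],\qquad
 \psi=\exp\!\left(-\frac{\|S-y\|^2}{2\eps^2}\right).
\end{equation}
This is the posterior of approximate Bayesian computation (ABC) with a Gaussian kernel. For a deterministic simulator it is the exact posterior of an inverse problem with noise level $\eps$.
As $\eps\to0$, it concentrates near a level set of the forward map, which may be curved and disconnected.

Ren, He and Ouyang \cite{rho} proposed to sample such targets by Schr\"odinger--F\"ollmer sampling (SFS), with the drift estimated by a self-normalized average of simulations.
One of their motivations was that importance weights degenerate for concentrated posteriors.
Their results leave open whether the diffusion removes this difficulty.
If the simulations are reused, they show that the exact diffusion returns one of the stored points, with the same law as importance resampling.
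If the simulations are fresh, their bound needs a state-uniform mean-square estimate for the drift, which they show to fail even in a Gaussian model. They also note that a joint limit in step size, sample size and bandwidth is not covered.

There is a natural reason for pessimism. At time zero, the drift estimator is itself an importance sampler from the prior. With few samples, a single weight dominates there, and it continues to do so until the remaining time is nearly as small as $\eps^2$.
We show that the output is nevertheless accurate.

Most analyses of SFS treat a fixed target.
Huang et al.\ \cite{huang} and Jiao et al.\ \cite{jiao} proved Wasserstein bounds.
Wang and Zhang \cite{wang} obtained a total variation error $O(dh|\log h|+d/m)$, for step size $h$ and $m$ samples per step, when the density ratio is smooth and bounded below. Kaneko and Nakano \cite{kaneko} allowed densities with zeros.
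These bounds are not uniform in $\eps$.
The closest result is that of Vacher, Chehab and Korba \cite{vacher}, who analyzed a self-normalized estimator in a reverse diffusion.
Their cost in fixed dimension is polynomial in an upper bound on the curvature of the potential, and hence polynomial in $1/\eps$.

Other methods adapt to concentration by using more structure.
Importance sampling is stable if the proposal already has the location and scale of the posterior \cite{li,schillings}, and constrained Hamiltonian methods use derivatives to follow the level set \cite{au}.
Han, Iyer and Slep\v{c}ev \cite{han} bound the cost of sequential Monte Carlo with Langevin moves on multimodal targets by a polynomial in the inverse temperature.
Prangle, Everitt and Kypraios \cite{prangle} give an asymptotic argument, under several working assumptions, for a cost of order $\log^2(1/\eps)$ per effective sample of a rare-event ABC chain.
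Our result requires no pilot run, derivatives or hypothesis on the behavior of the algorithm.

Write $\ell=\log(1/\eps)$; all logarithms are natural. We prove the following.
\begin{itemize}
\item \textbf{Averaging without regularity.} For arbitrary positive weights, the sampler is close in total variation to a diffusion driven by the mean of the estimated drift (Theorem~\ref{thm:avg}). The bound does not involve the target.
\item \textbf{Polylogarithmic cost.} With $m\ge\ell^\gamma$ samples per step and $\gamma>1/\log4$, the total variation error tends to zero (Theorem~\ref{thm:main}). About $5\ell^3$ simulator calls suffice, exponentially fewer than resampling needs (Corollary~\ref{cor:cost}).
\item \textbf{Sharp exponents.} The constant $1/\log4$ cannot be lowered. It improves to $1/2$ for isotropic models, and no model of positive rank allows a smaller exponent (Theorem~\ref{thm:lower}).
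\end{itemize}

Several ingredients have earlier sources.
The nearest-neighbor view of ABC is developed in \cite{biau}, and the progress $\sqrt{2\log m}$ of best-of-$m$ selection is classical for evolution strategies \cite{beyer}.
That the self-normalized drift is bounded by the Gaussian samples is used in \cite{vacher,rho}.
We also use the backward equation as in \cite{wang}, the covariance identity familiar from stochastic localization \cite{eldan}, and the change of measure of Freidlin and Wentzell \cite{fw}.

Section~\ref{sec:setting} gives the model and Section~\ref{sec:method} the sampler. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in Appendices~\ref{app:avg}--\ref{app:lower}.

\section{Problem setting}\label{sec:setting}

We use coordinates in which $\pi_0=\mathcal N(0,I_d)$, and write $\varphi_\tau$ for the density of $\mathcal N(0,\tau I_d)$, with $\varphi=\varphi_1$. A simulator call at $x$ returns
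\[
 S=G(x)+\eps\xi,\qquad \xi\sim\nu^\eps_{G(x)},
\]
where $G:\R^d\to\R^{d'}$ is Borel and $\nu^\eps$ is a probability kernel. The sampler knows neither of them.
Call $x$ \emph{regular} if, on some neighborhood of $x$, the map $G$ is $C^3$ and $DG$ has constant rank.

\begin{assumption}\label{ass}
\emph{(i)} Almost every $x\in\R^d$ is regular.

\emph{(ii)} There is a Borel function $Q\ge1$, bounded on bounded sets, such that $\int Q(G)^2\dd\pi_0<\infty$ and $\int\|\xi\|^{d+2}\nu_s^\eps(\mathrm d\xi)\le Q(s)$ for all $s$ and $\eps$.

\emph{(iii)} As $\eps\to0$, the Wasserstein distance $W_1(\nu^\eps_s,\nu^\eps_{s'})$ tends to zero, uniformly over $s,s'$ in bounded sets with $\|s-s'\|\le\eps^2$.
\end{assumption}

Part (i) holds whenever $G$ is real analytic on an open set of full measure, which is what we mean by piecewise analytic. Indeed, on each component of that set the rank is maximal outside a relatively closed null set.
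Thus $G$ may be discontinuous and many-to-one, and its rank may differ between regions.

There are three standard examples.
In an inverse problem with Gaussian noise, $\xi=0$ and parts (ii) and (iii) are automatic.
In ABC with $n$ observations, $G(x)$ is the limit of the summary and $\eps$ is any fixed multiple of $n^{-1/2}$. The concentrated Gaussian experiment of \cite{rho} is of this type, with $G(x)=x$.
Finally, for fixed data and a vanishing bandwidth, one may append the random inputs of the simulator to $x$ and take $\xi=0$. In this form the M/G/1 simulator of \cite{rho} is piecewise analytic.

Given a true parameter $x_*$, we put
\[
 s_*=G(x_*),\qquad k=\operatorname{rank}DG(x_*).
\]
We allow any observation with $\|y-s_*\|\le A\eps$, where $A$ is an arbitrary constant.

\section{Likelihood-free SFS and its averaged diffusion}\label{sec:method}

Throughout, $\tau=1-t$.
The F\"ollmer process $X$ has the law of a Brownian motion $B$ on $[0,1]$ reweighted by $L(B_1)$.
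It is Markov, $X_1\sim\pi_\eps$, and the law of $X_1$ given $X_t=x$ is
\[
 \mu_{x,t}(\mathrm dz)\propto L(z)\varphi_\tau(z-x)\dd z.
\]
At a fixed $(x,t)$, let $g\sim\mathcal N(0,I_d)$, and let $\psi$ be the weight of one simulation at $Z=x+\sqrt\tau g$. Then
\[
 \mathrm dX_t=b(X_t,t)\dd t+\mathrm dB_t,\qquad
 b=\frac V{\sqrt\tau},\qquad V=\frac{\E[\psi g]}{\E\psi}.
\]
Since $0<L\le1$, the drift is smooth for $t<1$.

The sampler of \cite{rho} draws $m\ge2$ fresh independent copies $(g_i,\psi_i)$ at each step. It starts from $\widetilde X_0=0$ and sets
\begin{equation}\label{eq:scheme}
 \widetilde X_{t_{j+1}}=\widetilde X_{t_j}+\frac{t_{j+1}-t_j}{\sqrt{1-t_j}}\,U(\widetilde X_{t_j},t_j)+B_{t_{j+1}}-B_{t_j},
 \qquad U=\frac{\sum_{i=1}^m\psi_ig_i}{\sum_{i=1}^m\psi_i}.
\end{equation}
We leave this update unchanged and choose the grid
\begin{equation}\label{eq:grid}
 t_j=1-(1-h)^j\quad(0\le j<K),\qquad t_K=1,
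\end{equation}
where $K-1$ is the least $j$ with $(1-h)^j\le\eps^5$. Put $T=t_{K-1}$.
One output costs $Km\le(5\ell/h+2)m$ simulator calls, and different runs are independent.

Let $\bar U=\E U$. The \emph{averaged diffusion} is
\[
 \mathrm d\bar X_t=\bar b(\bar X_t,t)\dd t+\mathrm dB_t,\qquad
 \bar b=\bar U/\sqrt\tau,\qquad \bar X_0=0,\qquad 0\le t\le T.
\]
We define $\bar X_1$ by applying the last update of \eqref{eq:scheme} to $\bar X_T$.
For every unit vector $e$ we have $e^\top\bar U\le\E\max_ie^\top g_i$, so
\begin{equation}\label{eq:speed}
 \|\bar U\|\le a:=\sqrt{2\log m}.
\end{equation}

\section{Error and convergence analysis}\label{sec:results}

\subsection{Discretization error}

\begin{theorem}\label{thm:avg}
Let $\Lambda=d+\log m$. There are universal constants $c,C>0$ such that, for every simulator with strictly positive weights and every $h\le c/\Lambda$,
\[
 \TV\bigl(\Law(\widetilde X_1),\Law(\bar X_1)\bigr)\le C\sqrt{h\Lambda^3\log\frac1{1-T}}.
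\]
\end{theorem}

No moment or continuity condition is placed on the weights. From now on $d$ is fixed, $\eps\to0$, and $m$ and $h$ depend on $\eps$ in such a way that
\begin{equation}\label{eq:step}
 h\,\ell\log^3m\longrightarrow0.
\end{equation}
The sampler and the averaged diffusion then have the same limiting error.

\subsection{Convergence for concentrated posteriors}

Call $G$ \emph{isotropic} if the nonzero singular values of $DG(x)$ are equal at each regular $x$. This includes every model with a scalar summary.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} and \eqref{eq:step} hold, and that $m\ge\ell^\gamma$ for some $\gamma>1/\log4$. Then, for almost every $x_*$ and every $A<\infty$,
\[
 \sup_{\|y-s_*\|\le A\eps}\TV\bigl(\Law(\widetilde X_1),\pi_\eps\bigr)\longrightarrow0
 \qquad(\eps\to0).
\]
If $G$ is isotropic, $\gamma>1/2$ suffices.
\end{theorem}

Convergence in total variation means that the output reproduces the masses of the components of the level set, the distribution along each component, and the profile of width $\eps$ across it.

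\begin{corollary}\label{cor:cost}
Under Assumption~\ref{ass}, the following hold for almost every $x_*$, uniformly over $\|y-s_*\|\le A\eps$.

\emph{(i)} With $m=\lceil\ell^{3/4}\rceil$ and $h=\ell^{-5/4}$, the sampler uses $(5+o(1))\ell^3$ calls and its total variation error tends to zero.

\emph{(ii)} Suppose that a method returns one of $M=o(\eps^{-k})$ points drawn from a fixed density $q$ with $q/\varphi$ bounded. Then its total variation error tends to one.
\end{corollary}

Part (ii) covers rejection ABC, importance resampling, and the exact diffusion with sample reuse in \cite{rho}.

\subsection{Sharpness of the sample size}

\begin{theorem}\label{thm:lower}
Let $m=\lceil\ell^\gamma\rceil$ with $\gamma>0$, and assume \eqref{eq:step}. In each of the following cases,
\[
 \inf_{\|y-s_*\|\le A\eps}\TV\bigl(\Law(\widetilde X_1),\pi_\eps\bigr)\longrightarrow1
\]
for almost every $x_*$ with $k\ge1$ and every $A<\infty$.

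\emph{(i)} $\gamma<1/2$, and the model is any one satisfying Assumption~\ref{ass}.

\emph{(ii)} $\gamma<1/\log4$, $\xi=0$ and $G(x)=(2^{-j}x_j)_{j=1}^d$, where $d$ is large enough in terms of $\gamma$.
\end{theorem}

We describe the mechanism before giving the proofs.
For $\eps^2\ll\tau\ll1$, the drift error points almost entirely across the level set. In those directions $\mu_{x,t}$ is much narrower than $\sqrt\tau$, so the error has little effect on the terminal law.
What matters is that the level set remains within reach of the bounded drift \eqref{eq:speed}.

Let $r$ be the distance to the level set in units of $a\sqrt\tau$. In the time $u=\log(1/\tau)$, the shrinking unit pushes $r$ outward at speed $r/2$, and the noise has size $1/a$.
Selection of the best sample pulls $r$ inward at speed $\min(r,1)$ in an isotropic model. In general the pull is at least $\min(r,1/r)$, and widely spread singular values nearly attain this bound. The two barriers are
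\begin{equation}\label{eq:barriers}
 2\int_0^2\Bigl(\min(r,1)-\frac r2\Bigr)\dd r=1,\qquad
 2\int_0^{\sqrt2}\Bigl(\min(r,1/r)-\frac r2\Bigr)\dd r=\log2.
\end{equation}
A barrier $\mathcal V$ is crossed at a rate of about $e^{-a^2\mathcal V}=m^{-2\mathcal V}$, and the process must avoid crossing for a time of order $\ell$. This gives the exponent $1/(2\mathcal V)$.

\section{Conclusion}\label{sec:conclusion}

With fresh simulations, likelihood-free SFS samples concentrated posteriors at polylogarithmic cost even though its weights degenerate. The exact diffusion with a fixed set of simulations loses this advantage.

Theorems~\ref{thm:main} and~\ref{thm:lower} are asymptotic in fixed dimension and concern the grids \eqref{eq:grid} under \eqref{eq:step}. We do not claim that the total cost $\ell^3$ is optimal.
Dependence on the dimension is unavoidable for this update: \eqref{eq:speed} gives $\|\E\widetilde X_1\|\le2\sqrt{2\log m}$ on every grid, so matching a posterior mean of norm $c\sqrt d$ requires $m\ge e^{c^2d/8}$.
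Exceptional true parameters, such as singular points of $G$, and noise laws that vary along a level set are not covered.

\appendices

\section{Proofs for the averaged drift}\label{app:avg}

Given the samples, let $I$ be an index drawn with probabilities proportional to $\psi_i$. Then $\bar U=\E g_I$.

\subsection{Proof of Theorem~\ref{thm:avg}}

In this subsection $C$ is universal.

\begin{lemma}\label{lem:lip}
We have $\|\nabla_x\bar b\|_{\mathrm{op}}\le C\Lambda/\tau$ and $\|\partial_t\bar b\|\le C(\Lambda/\tau)^{3/2}$.
\end{lemma}

\begin{proof}
Put $Z_i=x+\sqrt\tau g_i$ and $\bar z=\E Z_I$, so that $\bar b=(\bar z-x)/\tau$.
The law of $I$ given $Z_1,\dots,Z_m$ does not depend on $(x,t)$. Differentiating the joint Gaussian density gives
\begin{equation}\label{eq:score}
 \nabla_x\bar z=\E\Bigl[g_I\sum_ig_i^\top\Bigr],\qquad
 \partial_\tau\bar z=\frac1{2\sqrt\tau}\E\Bigl[g_I\sum_i(\|g_i\|^2-d)\Bigr].
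\end{equation}
Let $f(g)$ be $g$ or $\|g\|^2-d$, and let $p=2+\log m$. Then $f$ is centered, and $\|f\|_{L^p}$ is at most $C\sqrt\Lambda$ or $C\Lambda$, respectively. Also $\|f(g_I)\|_{L^2}\le m^{1/p}\|f\|_{L^p}\le e\|f\|_{L^p}$.

Realize $I$ as the minimizer of $H_i=E_i/\psi_i$, where the $E_i$ are independent standard exponentials.
The law of $H_i$ is continuous. Let $q$ be its distribution function evaluated at $H_I$, so that $q\sim\mathrm{Beta}(1,m)$.
Given $(I,g_I,H_I)$, the other samples are independent and conditioned on $H_i>H_I$, an event of probability $1-q$.
Since $f$ is centered, H\"older's inequality yields
\[
 \Bigl\|\E\Bigl[\sum_{i\ne I}f(g_i)\Bigm|I,g_I,H_I\Bigr]\Bigr\|
 \le m\|f\|_{L^p}\Bigl(2q^{1-1/p}+(1-q)^{-1/2}\mathbf1_{\{q>1/2\}}\Bigr).
\]
The right side has $L^2$ norm at most $C\|f\|_{L^p}$, because $\E q^2\le2/m^2$ and $m^3\int_0^{1/2}v^{m-2}\dd v\le C$.
By the Cauchy--Schwarz inequality, the expectations in \eqref{eq:score} have norms at most $C\Lambda$ and $C\Lambda^{3/2}$. Together with \eqref{eq:speed}, this gives the lemma.
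\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
We compare both processes, up to time $T$, with the Euler chain whose drift is $\bar b$.

After centering and scaling, a step of that chain is a standard Gaussian vector $N$, and a step of \eqref{eq:scheme} from the same state is $N+\sqrt h(U-\bar U)$.
With $U'$ an independent copy of $U$, the $\chi^2$ divergence of the second law from the first is
\[
 \E\exp\bigl(h(U-\bar U)^\top(U'-\bar U)\bigr)-1\le Ch^2\Lambda^2.
\]
Here the linear term has mean zero. The remainder is controlled by $\|U\|\le\max_i\|g_i\|$ and
$\E\exp(\max_i\|g_i\|^2/(4\Lambda))\le(m2^{d/2})^{1/\Lambda}\le e$.

For $t\in[t_j,t_{j+1}]$ with $j<K-1$, we have $\E\|\bar X_t-\bar X_{t_j}\|^2\le C\Lambda h(1-t_j)$. Lemma~\ref{lem:lip} gives
\[
 \E\|\bar b(\bar X_t,t)-\bar b(\bar X_{t_j},t_j)\|^2\le C\Lambda^3h/(1-t_j).
\]
By Girsanov's theorem, each step contributes at most $C\Lambda^3h^2$ to the relative entropy of $\bar X$ with respect to the Euler chain.
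There are at most $h^{-1}\log(1/(1-T))$ steps. The chain rule and Pinsker's inequality, applied to both comparisons, prove the bound at time $T$. The last update is the same Markov kernel for both processes.
\end{proof}

\subsection{A mixture representation}

For $\rho\ge\eps$, define the truncated weight and its mean by
\[
 \psi_\rho=\min\{1,\psi/c_\rho\},\qquad
 c_\rho=e^{-(\rho^2-\eps^2)/(2\eps^2)},\qquad D_\rho=\E\psi_\rho.
\]
Thus $\psi_\eps=\psi$, and $\psi_\rho$ is an ABC kernel with tolerance about $\rho$. The next lemma shows that $\bar U$ is a mixture of exact drifts for these wider kernels.

\begin{lemma}\label{lem:mix}
For each $(x,t)$ there is a nonnegative measure $\omega$ on $[\eps,\infty)$ with
\begin{equation}\label{eq:mix}
 \bar U=\int\E[\psi_\rho g]\,\omega(\mathrm d\rho),\qquad
 \int D_\rho\,\omega(\mathrm d\rho)=1.
\end{equation}
If $1/m\le\alpha\le1$, $\rho\ge\eps\alpha^{-1/2}$ and $D_\rho\ge c\alpha^{3/4}$, then $\omega([2\rho,\infty))\le C\alpha$, where $C$ depends only on $c$.
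\end{lemma}

\begin{proof}
Let $\Sigma=\sum_{i\ge2}\psi_i$ and $\Psi(w)=m\E[w/(w+\Sigma)]$.
Exchangeability gives $\bar U=\E[\Psi(\psi)g]$ and $\E\Psi(\psi)=1$.
The function $\Psi$ is increasing and concave, with $\Psi(0+)=0$. Hence, for $0<w\le1$,
\[
 \Psi(w)=\Psi'(1)w+\int_0^1\min\{1,w/v\}\,\bigl(-v\Psi''(v)\bigr)\dd v.
\]
The substitution $v=c_\rho$ gives $\Psi(\psi)=\int\psi_\rho\,\omega(\mathrm d\rho)$, and so \eqref{eq:mix}. It also gives $\omega([2\rho,\infty))\le\Psi(c_{2\rho})$.
Since $\psi\ge c_\rho\psi_\rho$, Chernoff's bound shows that $\Sigma\ge c_\rho mD_\rho/4$ outside an event of probability $e^{-mD_\rho/16}$. Therefore
\[
 \Psi(c_{2\rho})\le\frac4{D_\rho}e^{-\rho^2/\eps^2}+me^{-mD_\rho/16}
 \le\frac4c\alpha^{-3/4}e^{-1/\alpha}+me^{-cm^{1/4}/16}\le C\alpha.\qedhere
\]
\end{proof}

\section{Proofs of convergence}\label{app:upper}

Assumption~\ref{ass} is in force. Constants may depend on the model, $x_*$ and $A$, but not on $\eps$, $m$ or $y$. All limits are uniform over $\|y-s_*\|\le A\eps$.

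\subsection{Typical level sets}

Let $\kappa_\rho(s)$ be the mean of $\psi_\rho$ for a simulation at a parameter $z$ with $G(z)=s$. With $\Delta=\|s-s_*\|$, we have
\begin{equation}\label{eq:kernel}
 c\,\mathbf1\{\Delta\le(\rho\wedge1)/2\}\le\kappa_\rho(s)\le CQ(s)(1+\Delta/\rho)^{-d-2}.
\end{equation}
For the lower bound, $\|\xi\|\le C$ with probability at least $1/2$, and then $\|S-y\|^2\le\rho^2+C\eps^2$.
For the upper bound we may assume $\Delta\ge4(A+1)\rho$.
The event $\eps\|\xi\|>\Delta/4$ has probability at most $Q(s)(4\eps/\Delta)^{d+2}$. Outside it, $\|S-y\|\ge\Delta/2$ and $\psi_\rho\le e^{-\Delta^2/(16\rho^2)}$.

Let $F$ be the set of regular points of rank $k$ in $G^{-1}(s_*)$. It is an embedded $C^3$ submanifold of codimension $k$.

\begin{lemma}\label{lem:typical}
For almost every $x_*$ there is a probability measure $\pi_*$ on $F$ such that, for every $A$, all $\rho\ge\eps$ and all $A'\ge1$,
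\begin{gather}
 c(\rho\wedge1)^k\le\int\kappa_\rho(G)\dd\pi_0
 \le\int\kappa_\rho(G(z))e^{\|z\|^2/8}\pi_0(\mathrm dz)\le C(\rho\wedge1)^k,\label{eq:mass}\\
 \pi_\eps(\|G-s_*\|>A'\eps)\le C/A'^2.\label{eq:tail}
\end{gather}
Moreover, the probability measure proportional to $\kappa_\rho(G)\pi_0$ converges weakly to $\pi_*$ as $\rho\to0$, uniformly in $\eps\le\rho$. In particular, $\pi_\eps\Rightarrow\pi_*$.
\end{lemma}

\begin{proof}
We use the Lebesgue--Besicovitch theorem \cite[Sections 1.6--1.7]{eg}. For finite Borel measures $\Gamma_1,\Gamma_2$ on Euclidean space, the ratio $\Gamma_1(\mathsf B(s,\rho))/\Gamma_2(\mathsf B(s,\rho))$ of the masses of closed balls has a finite limit as $\rho\to0$ for $\Gamma_2$-almost every $s$. Also, $\Gamma_2$-almost every $s$ is a Lebesgue point of a given function in $L^1(\Gamma_2)$.

Let $\Gamma$ and $\Gamma'$ be the images under $G$ of $\pi_0$ and $Q(G(z))e^{\|z\|^2/8}\pi_0(\mathrm dz)$. The second measure is finite by the Cauchy--Schwarz inequality.
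By the constant rank theorem, the regular set is covered by countably many open sets $O$, each with a constant rank $k$, such that the image $\Gamma_O$ of $\pi_0|_O$ gives mass at most $C_O\rho^k$ to every ball of radius $\rho$. The same theorem gives the lower bound below at every regular point. Comparing $\Gamma'$ with each $\Gamma_O$, we obtain, for almost every $x_*$,
\begin{equation}\label{eq:balls}
 c(\rho\wedge1)^k\le\Gamma(\mathsf B(s_*,\rho))\le\Gamma'(\mathsf B(s_*,\rho))\le C(\rho\wedge1)^k,\qquad\rho>0.
\end{equation}
Since $k\le d$, summing \eqref{eq:kernel} over dyadic annuli proves \eqref{eq:mass} and \eqref{eq:tail}.

Let $\pi_0^s$ be the conditional law of $\pi_0$ given $G=s$, and put $\pi_*=\pi_0^{s_*}$.
By \eqref{eq:balls}, the rank of $DG(x)$ is almost everywhere a Borel function of $G(x)$, namely the local dimension of $\Gamma$. Hence $\pi_*(F)=1$ for almost every $x_*$.

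Take a countable dense family of compactly supported continuous functions $f$, and put $\bar f(s)=\int f\dd\pi_0^s$.
For almost every $x_*$, the point $s_*$ is a Lebesgue point of each $\bar f$, so
$\int_{\mathsf B(s_*,\rho)}|\bar f-\bar f(s_*)|\dd\Gamma=o(\rho^k)$.
The same dyadic sum, with dominated convergence, gives $\int\kappa_\rho|\bar f-\bar f(s_*)|\dd\Gamma=o(\rho^k)$.
Dividing by the lower bound in \eqref{eq:mass} proves the weak convergence.
\end{proof}

\subsection{The drift near the level set}

Fix such an $x_*$ and a compact set $\mathcal K\subset F$; constants may now depend on $\mathcal K$.
For small $c_0>0$, the nearest point $p(x)\in F$ is a $C^2$ function with bounded derivatives on
\[
 \mathcal T=\{x:\dist(x,\mathcal K)\le3c_0\},
\]
and $\|G(x)-s_*\|\asymp\dist(x,F)$ there. For $x\in\mathcal T$, set
\[
 n(x)=x-p(x),\quad J=DG(p(x)),\quad Y=\frac{n(x)}{\sqrt\tau},\quad R=\|Y\|^2,\quad
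 \sigma=\max\Bigl\{\sqrt\tau,\frac\eps{\sqrt\tau}\Bigr\},\quad\theta=\frac1{16d}.
\]
Let $P$ be the orthogonal projection onto $(\ker J)^\perp$, and let $P^\perp=I_d-P$. Then $PY=Y$. We write $\E_\mu$ for expectation when $x+\sqrt\tau g\sim\mu_{x,t}$.

\begin{lemma}\label{lem:local}
There is $\sigma_0>0$ such that, if $x\in\mathcal T$, $\sigma\le\sigma_0$ and $R\le\theta\log(1/\sigma)$, then
\begin{align}
 \|\bar U\|+\E_\mu\|g\|&\le C\sigma^{-\theta},\label{eq:size}\\
 \|P^\perp\bar U\|+\|P^\perp V\|+\E_\mu\|Pg+Y\|&\le C\sigma^{1/4-\theta}.\label{eq:tangent}
\end{align}
If also $R\le\theta\log m$, then $\|P\bar U+Y\|\le C$.
\end{lemma}

\begin{proof}
For $\rho\ge\eps$, let $\lambda=\rho/\sqrt\tau$ and $\bar\lambda=\lambda\wedge1$. We first prove
\begin{equation}\label{eq:four}
\begin{aligned}
 D_\rho&\ge ce^{-R}\bar\lambda^k,&
 \E[\psi_\rho\|g\|]&\le C\bar\lambda^k,\\
 \|\E[\psi_\rho P^\perp g]\|&\le C\tau^{1/8}\bar\lambda^k,\qquad&
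 \E[\psi_\rho\|Pg+Y\|]&\le C(\lambda+\tau^{1/4})\lambda^k.
\end{aligned}
\end{equation}
With $p=p(x)$ and $J^+$ the pseudoinverse of $J$, define
\[
 \Theta(z)=P^\perp(z-p)+J^+(G(z)-s_*).
\]
We have $\Theta(p)=0$ and $D\Theta(p)=I_d$. So $\Theta$ is a diffeomorphism on a ball around $p$, with radius and derivative bounds uniform in $x\in\mathcal T$.
The map $G\circ\Theta^{-1}$ has rank $k$ and satisfies $J^+(G\circ\Theta^{-1}(v)-s_*)=Pv$. The kernel of its derivative is therefore exactly $\ker P$.
Consequently, in the coordinate $w=\Theta(Z)/\sqrt\tau$, the value $G(Z)$ depends only on $Pw$, and $\|G(Z)-s_*\|\asymp\sqrt\tau\|Pw\|$.
By \eqref{eq:kernel}, $\kappa_\rho(G(Z))=\tilde\kappa(Pw)$, where
\[
 c\,\mathbf1\{\|v\|\le c\bar\lambda\}\le\tilde\kappa(v)\le C(1+\|v\|/\lambda)^{-d-2}.
\]

Consider first the part of the chart where $\|w\|\le\tau^{-1/8}$. Since $R\le\frac\theta2\log(1/\tau)$, we have $\|Y\|\le\tau^{-1/8}/6$ if $\sigma_0$ is small.
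Taylor's formula gives $g=w-Y+O(\tau^{1/4})$, and it shows that $w$ has density $\varphi(w-Y)(1+O(\tau^{1/8}))$ on this region.
The first bound in \eqref{eq:four} follows from $\varphi(w-Y)\ge ce^{-R}$ for $\|w\|\le1$.
For the others, the integrals of $\tilde\kappa(v)$ and $\|v\|\tilde\kappa(v)$ over the range of $P$ are at most $C\lambda^k$ and $C\lambda^{k+1}$. When $\lambda>1$, we use $\tilde\kappa\le1$ for the second and third bounds.
In the third bound the leading term $\int\tilde\kappa(Pw)P^\perp w\,\varphi(w-Y)\dd w$ vanishes, because it is odd in $P^\perp w$.

On the remaining region, $\|g\|\ge\tau^{-1/8}/2$, and therefore
\[
 (\|g\|+\|Y\|)\frac{\varphi_\tau(Z-x)}{\varphi(Z)}\le C\tau^{-d/2}e^{-\|g\|^2/4}\le C\tau.
\]
By \eqref{eq:mass}, this region contributes at most $C\tau(\rho\wedge1)^k\le C\tau\bar\lambda^k$. This proves \eqref{eq:four}.

Divide the last three bounds in \eqref{eq:four} by the first, and use $e^R\le\sigma^{-\theta}$.
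The choice $\rho=\eps$ gives the claims about $V$ and $\E_\mu$. The mixture \eqref{eq:mix} gives those about $\bar U$ in \eqref{eq:size} and \eqref{eq:tangent}.

For the last claim, put $\alpha=\max\{\sigma,1/m\}$ and $\rho_1=\sqrt\tau\alpha^{1/(2d)}$.
Then $e^R\le\alpha^{-\theta}$, $\rho_1\ge\eps\alpha^{-1/2}$ and $D_{\rho_1}\ge c\alpha^{3/4}$. Splitting the mixture at $2\rho_1$ and using Lemma~\ref{lem:mix}, we find
\[
 \|P\bar U+Y\|\le\int\E[\psi_\rho\|Pg+Y\|]\,\omega(\mathrm d\rho)
 \le C\alpha^{-\theta}\bigl(\alpha^{1/(2d)}+\tau^{1/4}\bigr)+C\alpha(1+\|Y\|)\le C.\qedhere
\]
\end{proof}

Farther from $F$, the drift saturates. For $\zeta$ in the range of $P$, define
\[
 v_J(\zeta)=\operatorname*{arg\,min}\{\|J(\zeta+v)\|:\ Pv=v,\ \|v\|\le1\}.
\]
This is a projection onto a convex set in the norm $\|J\cdot\|$. It is Lipschitz in $\zeta$ and jointly continuous in $(J,\zeta)$ at fixed rank.
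If $\|\zeta\|\le1$, then $v_J(\zeta)=-\zeta$.
Otherwise, use the right singular vectors of $J$ as a basis, with nonzero singular values $s_j$. The Lagrange condition gives
\begin{equation}\label{eq:kkt}
 v_J(\zeta)_j=-\beta_j\zeta_j,\qquad\beta_j=\frac{s_j^2}{s_j^2+\varkappa},\qquad\sum_j\beta_j^2\zeta_j^2=1
\end{equation}
for some $\varkappa>0$. Hence
\begin{equation}\label{eq:pull}
 -\zeta^\top v_J(\zeta)=1+\sum_j\beta_j(1-\beta_j)\zeta_j^2\ge1,\qquad\|\zeta\|>1.
\end{equation}
In the isotropic case the left side equals $\|\zeta\|$.

\begin{lemma}\label{lem:sat}
As $m\to\infty$, we have $P\bar U/a-v_J(Y/a)\to0$, uniformly over $x\in\mathcal T$, $\sigma\le1/m$ and $\|Y\|\le4a$.
\end{lemma}

\begin{proof}
Gaussian tail bounds give $\max_i\|g_i\|/a\to1$ in $L^2$. A fixed open ball centered in the closed unit ball contains $g/a$ with probability at least $m^{-1+c}$ for some $c>0$ and all large $m$.
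Thus the set $\{g_i/a\}$ converges in probability to the unit ball in Hausdorff distance.

All $Z_i$ lie near $p(x)$ with probability tending to one. By Assumption~\ref{ass}(ii), the same is true of the event $\max_i\|\xi_i\|\le\sqrt m$. Since $\sigma\le1/m$, Taylor's formula gives
\[
 \max_i\|(S_i-y)/\sqrt\tau-J(Y+g_i)\|\longrightarrow0\quad\text{in probability}.
\]
With probability at least $1-1/m$ we have $\psi_I\ge m^{-2}\max_i\psi_i$, and then $\|S_I-y\|\le\min_i\|S_i-y\|+2\eps\sqrt{\log m}$.
So $Pg_I/a$ is feasible and optimal in the definition of $v_J(Y/a)$, up to errors that vanish in probability.
Compactness and uniqueness of the minimizer give $Pg_I/a-v_J(Y/a)\to0$ in probability, uniformly. These variables are bounded in $L^2$, so their means converge as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:avg}, it suffices to consider $\bar X_1$.
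We use the following consequence of Girsanov's theorem and Pinsker's inequality, applied to the processes stopped on leaving a ball $\mathsf B$. If $X$ and $\bar X$ start from the same point of $\mathsf B$ at the beginning of a closed interval $\mathcal I\subset[0,T]$, then the total variation distance between their laws on $\mathcal I$ is at most
\begin{equation}\label{eq:girsanov}
 \PP(X\text{ leaves }\mathsf B\text{ during }\mathcal I)
 +\frac12\Bigl(\int_{\mathcal I}\sup_{\mathsf B}\|\bar U-V\|^2\,\frac{\mathrm dt}\tau\Bigr)^{1/2}.
\end{equation}

Fix $\eta_0>0$ and a compact $\mathcal K\subset F$ with $\pi_*(\mathcal K)>1-\eta_0$. For a small constant $\tau_0$, put
\[
 t'=1-\tau_0,\qquad t''=1-\eps^2/\tau_0.
\]
We let $\eps\to0$ first, then $\tau_0\to0$, and finally $\eta_0\to0$.

\emph{Step 1: the interval $[0,t']$.}
For $(x,t)$ in a compact subset of $\R^d\times[0,t']$, the ratio $\varphi_\tau(z-x)/\varphi(z)$ is positive, jointly continuous and at most $Ce^{C\|z\|}$.
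Lemma~\ref{lem:typical} provides weak convergence and, through \eqref{eq:mass}, uniform integrability. Therefore $\E[\psi_\rho g]/D_\rho$ converges as $\rho\to0$ to a function $V_*(x,t)$, uniformly on the compact set and in $\eps\le\rho$. Also $D_\rho\ge c\rho^k$ there for small $\rho$.

Apply Lemma~\ref{lem:mix} with $\alpha=\max\{\eps,1/m\}$ and $\rho=\alpha^{1/(2d)}$. It shows that $\bar U\to V_*$ locally uniformly. The choice $\rho=\eps$ gives the same limit for $V$.
The process $X$ is a Brownian bridge to an endpoint with the tight law $\pi_\eps$. Taking a large ball in \eqref{eq:girsanov}, we obtain
\begin{equation}\label{eq:early}
 \TV\bigl(\Law(X_{t'}),\Law(\bar X_{t'})\bigr)\longrightarrow0.
\end{equation}
Moreover, $X_{t'}$ has the law of $t'X_1+\sqrt{t'\tau_0}\,g$, and $\pi_\eps\Rightarrow\pi_*$. Hence there is $A_1$, independent of $\tau_0$, such that
\begin{equation}\label{eq:start}
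 \liminf_{\eps\to0}\PP\bigl(\dist(\bar X_{t'},\mathcal K)\le A_1\sqrt{\tau_0}\bigr)\ge1-2\eta_0.
\end{equation}
In Steps 2 and 3 we condition on a starting point in this event. The constants in those steps do not depend on $\tau_0$.

\emph{Step 2: confinement on $[t',t'']$.}
Let $\phi(v)=\min\{1,1/v\}$ and $\mathcal V=\log2$. In the isotropic case, let instead $\phi(v)=\min\{1,v^{-1/2}\}$ and $\mathcal V=1$.
In both cases $\int_0^\infty(\phi-1/2)_+\dd v=\mathcal V$ and $2\gamma\mathcal V>1$.
For small $\eta>0$, define a concave function $\Phi$ and a level $R_*\le4a^2$ by
\[
 \Phi(0)=0,\qquad\Phi'(R)=(1-2\eta)\phi(R/a^2)-\tfrac12,\qquad\Phi'(R_*)=\eta.
\]
The ratio $\Phi(R_*)/a^2$ depends only on $\eta$ and tends to $\mathcal V$ as $\eta\to0$. We can therefore fix $\eta$ so that
\begin{equation}\label{eq:eta}
 \ell\,e^{-\Phi(R_*)}\longrightarrow0.
\end{equation}

Let $\varsigma$ be the minimum of $t''$ and the first time after $t'$ at which
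\begin{equation}\label{eq:exits}
 R\ge R_*,\qquad R\ge\theta\log(1/\sigma),\qquad\text{or}\qquad\dist(\bar X_t,\mathcal K)\ge2c_0.
\end{equation}
On $[t',t'']$ we have $\sigma\le\sqrt{\tau_0}$. Before $\varsigma$, and for all large $m$,
\begin{equation}\label{eq:inward}
 -Y^\top\bar U\ge(1-\eta)R\,\phi(R/a^2)-C.
\end{equation}
Indeed, if $R\le\theta\log m$, Lemma~\ref{lem:local} gives $-Y^\top\bar U\ge R-C\sqrt R$.
Otherwise $\sigma<1/m$. Then Lemma~\ref{lem:sat} and \eqref{eq:pull} give $-Y^\top\bar U\ge R\phi(R/a^2)-o(a^2)$, while $R\phi(R/a^2)\ge\theta a^2/2$.

Use the time $u=\log(1/\tau)$, in which $\mathrm d\bar X=\sqrt\tau(\bar U\dd u+\mathrm dW)$ for a Brownian motion $W$.
Since $\nabla\|n\|^2=2n$ and $\Delta\|n\|^2$ is bounded on $\mathcal T$, It\^o's formula gives
\[
 \mathrm dR=\bigl(R+2Y^\top\bar U+O(1)\bigr)\dd u+2Y^\top\mathrm dW.
\]
Put $\mathcal W=e^{\Phi(R)}$; It\^o's formula applies because $\Phi'$ is Lipschitz. On $[0,R_*]$ we have $\Phi''\le0$, $\eta\le\Phi'\le1/2$ and $\phi(R/a^2)\ge1/2$. By \eqref{eq:inward}, the drift of $\mathcal W$ before $\varsigma$ is at most
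\[
 \mathcal W\Phi'\bigl[R-2(1-\eta)R\phi+C+2R\Phi'\bigr]
 =\mathcal W\Phi'\,[C-2\eta R\phi]\le(C-\eta^2R)\mathcal W\le C'-\mathcal W.
\]

Initially $\mathcal W\le e^{A_1^2/2}$, and the interval has length at most $2\ell$ in the time $u$.
By optional stopping, the first exit in \eqref{eq:exits} has probability at most $C\ell e^{-\Phi(R_*)}$, which vanishes by \eqref{eq:eta}.

For the second exit, put $\vartheta=\eta\theta$. Since $|\mathrm d\log\sigma/\mathrm du|=1/2$, the drift of $\sigma^\vartheta\mathcal W$ is at most $C'\sigma^\vartheta$.
At this exit, $\sigma^\vartheta\mathcal W\ge\sigma^\vartheta e^{\eta R}=1$. Its probability is therefore at most $C\tau_0^{\vartheta/2}+C'\int\sigma^\vartheta\dd u\le C\tau_0^{\vartheta/2}$.

Finally, \eqref{eq:size} shows that the drift moves $\bar X$ by at most $C\tau_0^{1/4}$ before $\varsigma$. For small $\tau_0$, Doob's inequality bounds the probability of the third exit by $C\tau_0$. Altogether,
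\begin{equation}\label{eq:confine}
 \PP(\varsigma<t'')\le C\tau_0^{\vartheta/2}+o(1).
\end{equation}

\emph{Step 3: the effect of the drift error on $[t',t'']$.}
For a Borel set $\mathcal E$, let $f(x,t)=\mu_{x,t}(\mathcal E)$. This function is smooth for $t<1$, and
\[
 \partial_tf+b^\top\nabla f+\tfrac12\Delta f=0,\qquad
 \sqrt\tau\,\nabla f=\operatorname{Cov}_\mu(\mathbf1_{\mathcal E}(Z),g).
\]
In the time $u$, the drift of $f(\bar X_t,t)$ is thus $\operatorname{Cov}_\mu(\mathbf1_{\mathcal E}(Z),g)^\top(\bar U-V)$.
Split this product into its $P^\perp$ and $P$ parts, and note that adding $Y$ to $g$ does not change the covariance. Before $\varsigma$, Lemma~\ref{lem:local} bounds its absolute value by
\[
 \E_\mu\|g\|\,\|P^\perp(\bar U-V)\|+\E_\mu\|Pg+Y\|\,\|\bar U-V\|
 \le C\sigma^{1/4-2\theta}\le C\sigma^{1/8}.
\]
Integrating in $u$ gives, uniformly in $\mathcal E$,
\begin{equation}\label{eq:middle}
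 |\E f(\bar X_{t''},t'')-f(\bar X_{t'},t')|\le C\tau_0^{1/16}+\PP(\varsigma<t'').
\end{equation}

\emph{Step 4: the interval $[t'',1]$.}
Constants may now depend on $\tau_0$.
If $\varsigma=t''$, the state $x''=\bar X_{t''}$ lies within $2c_0$ of $\mathcal K$ and within $C\eps$ of $F$.
Fix $A_2$, and let $\mathsf B=\mathsf B(x'',A_2\eps)$. On the ball of twice this radius, $\|G-y\|\le C\eps$, so Assumption~\ref{ass}(ii) gives $L\ge c$.
Since $\tau\le\eps^2/\tau_0$, it follows that $D_\eps\ge c$ on $\mathsf B\times[t'',T]$, with $c$ depending on $A_2$.

On this set the usual estimates for self-normalized importance sampling apply (see \cite{agapiou}). With $\widehat D=m^{-1}\sum_i\psi_i$, the variable $\widehat D(U-V)$ is a centered sample mean with bounded second moments.
The event $\widehat D<D_\eps/2$ has probability at most $e^{-cm}$, and $\|U\|\le\max_i\|g_i\|$. Hence
\[
 \E\|U-V\|^2\le C/m,\qquad
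 \|\bar U-V\|=\bigl\|\E[(U-V)(1-\widehat D/D_\eps)]\bigr\|\le C/m.
\]
The integral in \eqref{eq:girsanov} over $[t'',T]$ is therefore $O(\ell/m^2)$. It vanishes because $\gamma>1/2$.
The law of $X$ started at $(x'',t'')$ has density at most $1/D_\eps(x'',t'')$ with respect to Brownian motion, and this bound does not depend on $A_2$. So the exit probability in \eqref{eq:girsanov} tends to zero as $A_2\to\infty$, uniformly in $\eps$.

It remains to compare the last steps from $x\in\mathsf B$, with $\tau=1-T\le\eps^5$.
The function $v\mapsto e^{-\|v\|^2/2}$ is $1$-Lipschitz, so
\[
 |L(Z)-L(x)|\le\|G(Z)-G(x)\|/\eps+W_1(\nu^\eps_{G(Z)},\nu^\eps_{G(x)}).
\]
By Assumption~\ref{ass}(iii), the bounded ratio $L(Z)/L(x)$ tends to one in probability, uniformly in $x$.
Thus $\TV(\mu_{x,T},\mathcal N(x,\tau I_d))\to0$ and $V\to0$.
The law of the last update is within $\E\|U\|=o(1)$ of the same Gaussian. We conclude that
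\begin{equation}\label{eq:late}
 \sup_{\mathcal E}|\PP(\bar X_1\in\mathcal E\mid\bar X_{t''}=x'')-f(x'',t'')|\longrightarrow0,
\end{equation}
uniformly over the states $x''$ considered.

Since $\pi_\eps(\mathcal E)=\E f(X_{t'},t')$, the estimates \eqref{eq:early}, \eqref{eq:start} and \eqref{eq:confine}--\eqref{eq:late} give
\[
 \limsup_{\eps\to0}\TV(\Law(\bar X_1),\pi_\eps)\le2\eta_0+C\tau_0^{\vartheta/2}+C\tau_0^{1/16}.
\]
Letting $\tau_0\to0$ and then $\eta_0\to0$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:cost}}

Part (i) follows from Theorem~\ref{thm:main}, since $3/4>1/\log4$.
For part (ii), \eqref{eq:balls} shows that some sampled point satisfies $\|G-s_*\|\le A'\eps$ with probability at most $CM(A'\eps)^k=o(1)$.
By \eqref{eq:tail}, this set has posterior mass at least $1-C/A'^2$. Let $A'\to\infty$.\qed

\section{Proof of sharpness}\label{app:lower}

We first construct inexpensive escape paths for the limiting dynamics
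\begin{equation}\label{eq:ode}
 \dot\zeta=\zeta/2+v_J(\zeta)+\chi.
\end{equation}
Here the control $\chi$ takes values in the range of $P$, and its cost is $\frac12\int\|\chi\|^2\dd u$.

\begin{lemma}\label{lem:control}
Suppose that either \emph{(i)} $\mathcal V'>1$ and $J$ has positive rank, or \emph{(ii)} $\mathcal V'>\log2$ and $J=\operatorname{diag}(2^{-j})_{j\le d}$ with $d$ large enough in terms of $\mathcal V'$.
Then there is $u_*$, depending only on $\mathcal V'$, with the following property. From every $\zeta_0$ with $\|\zeta_0\|\le3$, a bounded control of cost less than $\mathcal V'$ drives \eqref{eq:ode} to $\|\zeta\|=4$ within time $u_*$.
\end{lemma}

\begin{proof}
Write $r=\|\zeta\|$, and fix a small $\eta>0$.
Consider the control $\chi=(2f(r)+\eta)\zeta/r$, where $f\ge0$; at the origin, choose any direction. Suppose that, along the resulting path,
\begin{equation}\label{eq:majorant}
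 -\zeta^\top v_J(\zeta)/r-r/2\le f(r).
\end{equation}
Then $\dot r\ge f(r)+\eta$. From an initial radius $r_0$, the path reaches radius $4$ within time $4/\eta$, at a cost of at most
\begin{equation}\label{eq:cost}
 \frac12\int_{r_0}^4\frac{(2f+\eta)^2}{f+\eta}\dd r\le2\int_{r_0}^4f\dd r+8\eta.
\end{equation}
Since $\|v_J(\zeta)\|=\min(r,1)$, condition \eqref{eq:majorant} always holds for $f=(\min(r,1)-r/2)_+$.
By \eqref{eq:barriers}, the cost is at most $1+8\eta$, which proves case (i).
If $r_0\ge1$, it is at most $1/2+8\eta$, which also settles case (ii) for these starting points.

Now consider case (ii) with $\|\zeta_0\|<1$. Inside the unit ball, $\dot\zeta=-\zeta/2+\chi$.
Take $\chi=0$ for time $2\log(1/\eta)$, after which $r\le\eta$. Next, move along a segment to $\eta d^{-1/2}(1,\dots,1)$ in unit time, at a cost of at most $4\eta^2$.
From there, apply the radial control with
\[
 f(r)=\bigl(\min(r,1/r)+\eta-r/2\bigr)_+.
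\]
By \eqref{eq:kkt}, with all $\beta_j=1$ inside the unit ball, the coordinates remain positive and
\[
 \Bigl|\frac{\mathrm d}{\mathrm du}\log\frac{\zeta_i}{\zeta_j}\Bigr|=|\beta_i-\beta_j|\le1.
\]
Thus $\max_j\zeta_j^2\le16e^{8/\eta}/d$ for a time $4/\eta$, as long as $r\le4$. Also
\[
 \sum_j\beta_j(1-\beta_j)\le\sum_j\min\{4^{-j}/\varkappa,\ 4^j\varkappa\}\le3.
\]
If $d\ge48e^{8/\eta}/\eta$, then \eqref{eq:pull} gives $-\zeta^\top v_J(\zeta)\le1+\eta$ whenever $r>1$ during this time. So \eqref{eq:majorant} holds.
By \eqref{eq:barriers} and \eqref{eq:cost}, the total cost is at most $\log2+16\eta+4\eta^2$. This is less than $\mathcal V'$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\mathcal V'$ with $2\gamma\mathcal V'<1$ such that the corresponding case of Lemma~\ref{lem:control} applies. By Theorem~\ref{thm:avg}, we may again work with $\bar X_1$.
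Fix $\eta_0>0$ and a compact $\mathcal K\subset F$ with $\pi_*(\mathcal K)>1-\eta_0$. Lemma~\ref{lem:typical} shows that
\[
 \mathcal E=\{z:\dist(z,\mathcal K)<c_0,\ \dist(z,F)\le\sqrt\eps\}
 \quad\text{satisfies}\quad\liminf_{\eps\to0}\pi_\eps(\mathcal E)\ge1-\eta_0.
\]
It suffices to prove that $\PP(\bar X_1\in\mathcal E)\to0$.

Consider the window $u\in[\ell/2,\ell]$. There $\eps\le\tau\le\sqrt\eps$ and $\sigma\le\eps^{1/4}\le1/m$ for small $\eps$.
Say that the process \emph{escapes} at the first time in this window at which $\dist(\bar X,\mathcal K)\ge2c_0$ or $\|Y\|\ge3a$.
By \eqref{eq:speed}, the drift after that time moves the state by at most $2a\sqrt\tau$.
The Brownian motion and the last update together move it by at most $a\sqrt\tau/2$, with conditional probability $1-o(1)$.
Since $a\sqrt\tau/2>\sqrt\eps$ and $3a\sqrt\tau<c_0$ for small $\eps$, an escape implies $\bar X_1\notin\mathcal E$ with conditional probability $1-o(1)$.

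We claim that, for small $\eps$, the probability of escaping within time $u_*$ is at least $e^{-a^2\mathcal V'}$, from every state that has not escaped and every starting time $u\in[\ell/2,\ell-u_*]$.
Suppose not, and take a sequence of counterexamples with $\eps\to0$.
Along a subsequence, the starting points converge to some $p\in F$ and their values of $Y/a$ converge to some $\zeta_0$.
Let $J=DG(p)$, and let $\chi$ be the control of Lemma~\ref{lem:control}, viewed as a deterministic function of the elapsed time and extended by zero.

Let $\mathbb Q$ be the measure under which $W'=W-a\int\chi\dd u$ is a Brownian motion.
Under $\mathbb Q$, the state moves by $O(a\eps^{1/4})=o(1)$ in probability during the time $u_*$. Hence $DG(p(\bar X))\to J$ and $Dn(\bar X)\to P$.
By It\^o's formula and Lemma~\ref{lem:sat}, the process $\zeta^\eps=Y/a$ satisfies
\[
 \mathrm d\zeta^\eps=\bigl(\zeta^\eps/2+v_J(P\zeta^\eps)+\chi+o(1)\bigr)\dd u+a^{-1}Dn(\bar X)\dd W'
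\]
until it escapes, where the $o(1)$ term vanishes uniformly in $\mathbb Q$-probability.
Gronwall's inequality shows that, until then, $\zeta^\eps$ stays within $o(1)$ of the solution of \eqref{eq:ode}. That solution reaches radius $4$, so the $\mathbb Q$-probability of escape tends to one. Moreover,
\[
 \log\frac{\mathrm d\PP}{\mathrm d\mathbb Q}=-\frac{a^2}2\int\|\chi\|^2\dd u-a\int\chi^\top\mathrm dW',
\]
and the last term is $O(a)$ in $\mathbb Q$-probability. Since the cost of $\chi$ is less than $\mathcal V'$, the $\PP$-probability of escape eventually exceeds $e^{-a^2\mathcal V'}$. This contradiction proves the claim.

By the Markov property, the probability of no escape in the window is at most
\[
 \bigl(1-m^{-2\mathcal V'}\bigr)^{\lfloor\ell/(2u_*)\rfloor}.
\]
This tends to zero because $m=\lceil\ell^\gamma\rceil$ and $2\gamma\mathcal V'<1$. Hence $\PP(\bar X_1\in\mathcal E)\to0$, and $\eta_0$ was arbitrary.
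\end{proof}

\begin{thebibliography}{99}
\bibitem{rho} X. Ren, Z. He, and D. Ouyang, ``Likelihood-free Schr\"odinger--F\"ollmer sampling for Bayesian inference with fixed-proposal reuse,'' arXiv:2611.01271, 2026.
\bibitem{huang} J. Huang, Y. Jiao, L. Kang, X. Liao, J. Liu, and Y. Liu, ``Schr\"odinger--F\"ollmer sampler,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, 2025.
\bibitem{jiao} Y. Jiao, L. Kang, Y. Liu, and Y. Zhou, ``Convergence analysis of Schr\"odinger--F\"ollmer sampler without convexity,'' preprint, 2021.
\bibitem{wang} X. Wang and X. Zhang, ``Total variation error bounds for Schr\"odinger--F\"ollmer samplers,'' arXiv:2611.12447, 2026.
\bibitem{kaneko} T. Kaneko and Y. Nakano, ``Total variation bounds for Schr\"odinger--F\"ollmer sampling of boundary-vanishing densities,'' arXiv:2611.02542, 2026.
\bibitem{vacher} A. Vacher, O. Chehab, and A. Korba, ``Sampling from multi-modal distributions with polynomial query complexity in fixed dimension via reverse diffusion,'' arXiv:2501.00565, 2025.
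\bibitem{li} W. Li and P. Fearnhead, ``On the asymptotic efficiency of approximate Bayesian computation estimators,'' \emph{Biometrika}, vol.~105, 2018.
\bibitem{schillings} C. Schillings, B. Sprungk, and P. Wacker, ``On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems,'' \emph{Numer. Math.}, vol.~145, 2020.
\bibitem{au} K. X. Au, M. M. Graham, and A. H. Thiery, ``Manifold lifting: scaling MCMC to the vanishing noise regime,'' arXiv:2003.03950, 2020.
\bibitem{han} R. Han, G. Iyer, and D. Slep\v{c}ev, ``Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo,'' arXiv:2508.02763, 2025.
\bibitem{prangle} D. Prangle, R. G. Everitt, and T. Kypraios, ``A rare event approach to high dimensional approximate Bayesian computation,'' arXiv:1611.02492, 2016.
\bibitem{biau} G. Biau, F. C\'erou, and A. Guyader, ``New insights into approximate Bayesian computation,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~51, 2015.
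\bibitem{beyer} H.-G. Beyer, \emph{The Theory of Evolution Strategies}. Springer, 2001.
\bibitem{eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.
\bibitem{fw} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem{eg} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{agapiou} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, ``Importance sampling: intrinsic dimension and computational cost,'' \emph{Statist. Sci.}, vol.~32, 2017.
\end{thebibliography}

\end{document}
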